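\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{claim}[thm]{Claim}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\wt}{\widetilde}
\newcommand{\fd}{f^{\otimes d}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}

\title{Subspace Embeddings for Weighted Locality Sensitive Hashing\\ via the Power Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted random binning features, due to Kapralov, Nouri, Razenshteyn, Velingker and Zandieh (2020), approximate a kernel matrix spectrally by averaging over independent hash functions. The original proof computes the mean of the estimator by Fourier analysis and then invokes the matrix Chernoff bound, which rests on Lieb's concavity theorem. We give a short proof that cites no concentration result and uses no matrix exponential, noncommutative trace inequality, symmetrization or Fourier transform. Each term in the $r$-th power of the error matrix involves at most $r$ hash functions, so this power depends only weakly on a typical one. The Cauchy--Schwarz inequality then bounds each power by the previous one, and Markov's inequality gives the theorem with explicit constants.
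\end{abstract}

\section{Introduction}\label{sec:intro}

A kernel method on $n$ data points works with an $n\times n$ kernel matrix $K$, which is often too large to form. The \emph{random binning features} of \citet{RR07} replace $K$ by an average of matrices that record which points share a cell of a random grid. Such an average $\wt K$ is cheap to store and to multiply by. It can stand in for $K$ when the following guarantee holds.

\begin{defn}[Oblivious subspace embedding (OSE)]\label{def:ose}
Let $K\in\RR^{n\times n}$ be positive semi-definite and let $\epsilon,\delta,\lambda>0$. A random matrix $\wt K$ is an \emph{$(\epsilon,\delta,\lambda)$-OSE} for $K$ if, except with probability at most $\delta$,
\begin{equation}\label{eq:ose}
(1-\epsilon)(K+\lambda I)\preceq \wt K+\lambda I\preceq(1+\epsilon)(K+\lambda I).
\end{equation}
\end{defn}

\paragraph{Kernel Ridge Regression (KRR).}
The cost of KRR lies in solving a linear system with matrix $K+\lambda I$. Under \eqref{eq:ose}, one can precondition this system with $\wt K+\lambda I$, or solve with $\wt K+\lambda I$ instead at a controlled cost in statistical risk \citep{AKMMVZ17}.

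\paragraph{WLSH estimators.}
\citet{KNRVZ20} extended random binning to smooth kernels by weighting each point according to its position in its cell. Their \emph{Weighted Locality Sensitive Hashing (WLSH) estimator} is specified by a bucket-shaping function $f$ and a density $p$ for the cell widths. We give a new proof of their main theorem (Theorem~11 of their paper).

\begin{thm}[Main Theorem, \emph{informal version of Theorem~\ref{thm:main}}]\label{thm:informal}
For any $n$ points in $\RR^d$, any $\lambda>0$ and any $0<\epsilon=O(1)$, the average of $m$ independent WLSH estimators is an $(\epsilon,1/\mathrm{poly}(n),\lambda)$-OSE for the WLSH kernel matrix once
$m=\Omega\big(\frac{\|\fd\|_\infty^2}{\epsilon^2}\cdot\frac n\lambda\cdot\log n\big)$.
\end{thm}

The formal version covers every failure probability and every $\epsilon>0$, with $\min\{\epsilon,\epsilon^2\}$ in place of $\epsilon^2$. The original statement puts no upper limit on $\epsilon$, but its proof requires $\epsilon<1$, and the rate $1/\epsilon^2$ is false for unbounded $\epsilon$. Appendix~\ref{app:lower} shows this, and also rederives the companion lower bound of \citet{KNRVZ20}. The proof of the main theorem does not use the appendix.

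\paragraph{Our approach.}
The error $\wt K-K$ has mean zero along any fixed direction. The difficulty is that the worst direction depends on the hash functions. Let $S$ be the error, normalized by $K+\lambda I$. As in the power method, $S^r$ detects the worst direction once $r$ is of order $\log n$. Each term in the expansion of $S^r$ involves at most $r$ of the $m$ hash functions, and so an average hash function affects at most an $r/m$ fraction of the squared norm of $S^r$. When we multiply by one more summand of $S$, we may therefore treat that summand as independent of $S^r$, and bound the small remainder by Cauchy--Schwarz. No two matrices are ever reordered, so the argument is the same for matrices as for scalars.

\subsection{Related work}

\citet{KNRVZ20} prove unbiasedness using Dirac combs and the Nyquist--Shannon formula. They take the concentration step from \citet{Tropp12}, whose proof uses Lieb's concavity theorem. Earlier bounds of this kind use the noncommutative Khintchine inequality \citep{Rudelson99} or the Golden--Thompson inequality \citep{AW02,Oliveira10}.

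The most elementary substitutes that we know are due to \citet{MJCFT14} and \citet{Tropp16}. The first builds an exchangeable pair, derives a mean value trace inequality from Klein's inequality, and integrates a differential inequality for the trace of the matrix exponential, once for each tail. The second combines symmetrization with a Khintchine inequality, obtained from a trace version of the AM--GM inequality. It bounds the expected norm and leaves the tail to a further concentration result. Here Claim~\ref{claim:influence} and Lemma~\ref{lem:growth} take the place of all these steps and handle both tails at once.

The closest work in method bounds matrix moments by letting the random matrix act on polynomials of low degree, or equivalently on a Fock space. That viewpoint is not ours. \citet{Heidary26} applies it to sparse embeddings, after a reduction to three-valued random variables. \citet{Meller26}, extending an argument of Fang, applies it to matrices with independent entries, using orthogonal polynomials. \citet{BKNPW26} develop it for Gaussian and related series. For general independent sums they appeal to universality theorems, and they announce operator-theoretic proofs of Bernstein-type inequalities as forthcoming work. Our three-term splitting \eqref{eq:split} is modeled on the standard proof of the inequality of \citet{Voiculescu98} for sums of free random variables; see also \citet{Junge05}. Claim~\ref{claim:influence} is the textbook bound on total influence by degree \citep[Chapter~8]{ODonnell14}, which comes from the decomposition of \citet{Hoeffding48} and \citet{ES81}.

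What we add is the observation that these ideas apply directly to bounded independent summands of any distribution, with no polynomial basis, Fock space or comparison with another model. The resulting moment bound is of the familiar matrix Bernstein type, and our contribution is only its proof.

\section{Preliminaries}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$ and $\fd(\x)=\prod_{l=1}^d f(x_l)$. Vectors are divided and rounded coordinatewise. The convolution of $f$ with itself is $(f*f)(a)=\int_\RR f(u)f(a-u)\,du$, and $\|\cdot\|_\op$ is the operator norm.

Let $\omega_1,\dots,\omega_m$ be independent random variables; later they will be the hash functions. For bounded real $n\times n$ random matrices $F,G$ that are functions of $\omega_1,\dots,\omega_m$, put
\[
\langle F,G\rangle=\EE\sum_{i,j}F_{ij}G_{ij},\qquad \|F\|=\langle F,F\rangle^{1/2}.
\]
Let $E_sF$ be the average of $F$ over $\omega_s$ with the other variables held fixed, and let $D_sF=F-E_sF$. By Fubini's theorem, the maps $E_s$ and $D_s$, $s\in[m]$, are commuting orthogonal projections for this inner product. We say that $F$ has \emph{degree at most $r$} if it is a finite sum of bounded terms, each depending on at most $r$ of the variables $\omega_s$.

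\begin{claim}[Low degree implies low influence]\label{claim:influence}
If $F$ has degree at most $r$, then $\sum_{s=1}^m\|D_sF\|^2\le r\|F\|^2$.
\end{claim}

\begin{proof}
Expanding the identity map $\prod_s(D_s+E_s)$ gives $F=\sum_{A\subseteq[m]}F_A$, where $F_A=\prod_{s\in A}D_s\prod_{s\notin A}E_s\,F$. The projection $D_s$ fixes $F_A$ if $s\in A$ and annihilates it otherwise. Hence the $F_A$ are pairwise orthogonal, and
\[
\|F\|^2=\sum_A\|F_A\|^2,\qquad \sum_s\|D_sF\|^2=\sum_A|A|\,\|F_A\|^2 .
\]
Since $D_s$ annihilates every term that does not depend on $\omega_s$, we have $F_A=0$ whenever $|A|>r$.
\end{proof}

\section{The Weighted Locality Sensitive Hashing (WLSH) estimator}\label{sec:wlsh}

We recall the construction of \citet{KNRVZ20} and prove the two facts about it that we need. Throughout, $p$ is a probability density on $(0,\infty)$, and $f:\RR\to\RR$ is an even function supported on $[-1/2,1/2]$ with $\|f\|_2=1$. We take $f$ to be bounded, since otherwise the main theorem is vacuous.

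\begin{defn}[WLSH estimator and kernel]\label{def:wlsh}
Draw $w_1,\dots,w_d$ independently from $p$, and then draw $\z$ uniformly from $\prod_l[0,w_l]$. Hash $\x\in\RR^d$ to the bucket $h(\x)=\mathrm{round}\big(\frac{\x-\z}{\w}\big)\in\ZZ^d$. For $\bj\in\ZZ^d$ let $\phi_\bj(\x)=\fd\big(\bj+\frac{\z-\x}{\w}\big)$. The \emph{WLSH estimator} and the \emph{WLSH kernel} are
\[
\wt k(\x,\y)=\mathbf 1_{\{h(\x)=h(\y)\}}\,\phi_{h(\x)}(\x)\,\phi_{h(\y)}(\y),
\qquad
k(\x)=\prod_{l=1}^d\int_0^\infty p(w)\,(f*f)\Big(\frac{x_l}{w}\Big)\,dw .
\]
Their kernel matrices on $\x^1,\dots,\x^n$ have entries $\wt k(\x^i,\x^j)$ and $k(\x^i-\x^j)$, respectively.
\end{defn}

\begin{claim}[Bounded and unbiased]\label{claim:wlsh}
For any $n$ points, let $\wt K^1$ be the kernel matrix of one WLSH estimator and $K$ that of the WLSH kernel. Then $0\preceq\wt K^1\preceq n\|\fd\|_\infty^2\,I$ almost surely, and $\EE\wt K^1=K$.
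\end{claim}

\begin{proof}
For fixed $\x$, almost surely no coordinate of $(\x-\z)/\w$ is a half-integer, and then $\phi_\bj(\x)=0$ for every $\bj\ne h(\x)$. So almost surely $\wt k(\x,\y)=\sum_\bj\phi_\bj(\x)\phi_\bj(\y)$. Thus $\wt K^1$ is a Gram matrix, and its eigenvalues lie between $0$ and $\tr\wt K^1\le n\|\fd\|_\infty^2$.

Given $\w$, the point $\bu=\bj+\z/\w$ is uniform on the cube $\bj+[0,1]^d$. These cubes tile $\RR^d$, so
\[
\EE_\z\,\wt k(\x,\y)=\int_{\RR^d}\fd\Big(\bu-\frac\x\w\Big)\fd\Big(\bu-\frac\y\w\Big)\,d\bu
=\prod_{l=1}^d(f*f)\Big(\frac{x_l-y_l}{w_l}\Big),
\]
where the last step uses that $f$ is even. Averaging over the independent $w_l$ gives $k(\x-\y)$.
\end{proof}

\section{Spectral approximation}\label{sec:spectral}

We first bound the effect of one step of the power method, and then iterate the bound to obtain the main theorem.

\subsection{One step of the power method}

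\begin{lem}\label{lem:growth}
For $s\in[m]$, let $Y_s$ be a symmetric random matrix that depends only on $\omega_s$ and satisfies
\[
\EE Y_s=0,\qquad \EE Y_s^2\preceq RI,\qquad \|Y_s\|_\op\le R\ \text{ almost surely}.
\]
Let $S=\frac1m\sum_sY_s$. Then for every integer $r\ge1$,
\[
\|S^r\|\le\bigg(2\sqrt{\frac{rR}{m}}+\frac{rR}{m}\bigg)\|S^{r-1}\| .
\]
\end{lem}

\begin{proof}
Let $F=S^{r-1}$ and $G=S^r=SF$. Expanding the powers shows that both have degree at most $r$.

Fix $s$. The pair $(E_sF,E_sG)$ is independent of $Y_s$. Averaging over $\omega_s$ first therefore gives
\[
\langle E_sG,\,Y_sE_sF\rangle=0,\qquad
\|Y_sE_sF\|^2=\big\langle E_sF,\,(\EE Y_s^2)\,E_sF\big\rangle\le R\|F\|^2,
\]
and likewise $\|Y_sE_sG\|^2\le R\|G\|^2$. Now substitute $F=E_sF+D_sF$ and $G=E_sG+D_sG$ in $\langle G,Y_sF\rangle$. One of the four terms vanishes, and by the symmetry of $Y_s$ and Cauchy--Schwarz,
\begin{align}
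\langle G,Y_sF\rangle
&=\langle D_sG,\,Y_sE_sF\rangle+\langle Y_sE_sG,\,D_sF\rangle+\langle D_sG,\,Y_sD_sF\rangle\label{eq:split}\\
&\le\sqrt R\,\|D_sG\|\,\|F\|+\sqrt R\,\|G\|\,\|D_sF\|+R\,\|D_sG\|\,\|D_sF\| .\nonumber
\end{align}
By Claim~\ref{claim:influence} and Cauchy--Schwarz,
\[
\sum_s\|D_sG\|\le\sqrt{mr}\,\|G\|,\qquad
\sum_s\|D_sF\|\le\sqrt{mr}\,\|F\|,\qquad
\sum_s\|D_sG\|\,\|D_sF\|\le r\,\|G\|\,\|F\| .
\]
Summing over $s$, we obtain
\[
m\|G\|^2=\sum_s\langle G,Y_sF\rangle\le\big(2\sqrt{mrR}+rR\big)\|G\|\,\|F\| .
\]
If $\|G\|=0$ there is nothing to prove, and otherwise we divide by $m\|G\|$.
\end{proof}

\subsection{Oblivious subspace embedding via the power method}

\begin{thm}\label{thm:main}
Let $f$ and $p$ be as in Section~\ref{sec:wlsh}, and let $K$ be the WLSH kernel matrix of any points $\x^1,\dots,\x^n\in\RR^d$. Let $\wt K^1,\dots,\wt K^m$ be the kernel matrices of independent WLSH estimators. For any $\lambda,\epsilon>0$ and $0<\delta<1$, the average $\wt K=\frac1m\sum_s\wt K^s$ is an $(\epsilon,\delta,\lambda)$-OSE for $K$ whenever
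\[
m\ \ge\ \frac{16\,\|\fd\|_\infty^2}{\min\{\epsilon,\epsilon^2\}}\cdot\frac n\lambda\cdot\Big\lceil\ln\frac n\delta\Big\rceil .
\]
\end{thm}

\begin{proof}
Let $R=n\|\fd\|_\infty^2/\lambda$ and $q=\lceil\ln(n/\delta)\rceil$, and let $\omega_s$ be the pair $(\w,\z)$ drawn by the $s$-th estimator. By Claim~\ref{claim:wlsh} we have $K\succeq0$, so we may define
\[
W=(K+\lambda I)^{-1/2},\qquad X_s=W\wt K^sW,\qquad Y_s=X_s-\EE X_s .
\]
Then $S=\frac1m\sum_sY_s=W(\wt K-K)W$, and \eqref{eq:ose} is equivalent to $\|S\|_\op\le\epsilon$.

Claim~\ref{claim:wlsh} also gives $0\preceq X_s\preceq R\lambda W^2\preceq RI$ and $\EE X_s=WKW\preceq I$. Both $X_s$ and its mean lie between $0$ and $RI$, so $\|Y_s\|_\op\le R$. Moreover,
\[
\EE Y_s^2=\EE X_s^2-(\EE X_s)^2\preceq R\,\EE X_s\preceq RI .
\]
Thus Lemma~\ref{lem:growth} applies. For $r\le q$ we have $rR/m\le\min\{\epsilon,\epsilon^2\}/16$, so the factor in the lemma is at most $\epsilon/2+\epsilon/16=9\epsilon/16$. Starting from $\|S^0\|^2=n$, we reach $\|S^q\|^2\le n(9\epsilon/16)^{2q}$.

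Since $S$ is symmetric, $\|S\|_\op^{2q}=\|S^q\|_\op^2\le\sum_{i,j}(S^q)_{ij}^2$. Markov's inequality now gives
\[
\Pr\big[\|S\|_\op>\epsilon\big]\le\frac{\|S^q\|^2}{\epsilon^{2q}}\le n\Big(\frac{81}{256}\Big)^q\le ne^{-q}\le\delta.\qedhere
\]
\end{proof}

Theorem~\ref{thm:informal} is the case $\delta=n^{-c}$, for any constant $c>0$.

\appendix
\section{Omitted lower bounds from Section~\ref{sec:intro}}\label{app:lower}

Both bounds use the two-cluster dataset of \citet{KNRVZ20}. Let $f$ be the indicator of $[-1/2,1/2]$ and let $p(w)=we^{-w}$. Assume $n\ge\max\{2,8\lambda\}$, and put $a=\lfloor n/2\rfloor$ and $\theta=\lambda/a\le3/8$. Place $a$ points at the origin and the rest at $(t,0,\dots,0)$. A hash function separates the clusters with probability $\EE\min\{1,t/w_1\}=1-e^{-t}$, and we choose $t$ to make this equal to $\theta$. The number $Z$ of separating hash functions is then binomial with mean $\mu=m\theta$.

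Let $\beta\in\RR^n$ be $1$ on the first cluster, $-1$ on $a$ points of the second, and $0$ on any remaining point. Then $\beta^\top\wt K\beta=2a^2Z/m$ and $\beta^\top K\beta=2a^2\theta=\lambda\beta^\top\beta$. Hence \eqref{eq:ose} implies
\begin{equation}\label{eq:binomial}
|Z-\mu|\le2\epsilon\mu .
\end{equation}

\paragraph{The rate $1/\epsilon^2$ fails for unbounded $\epsilon$.}
Take $n$ large and even, choose $\lambda$ so that $\theta=1/\ln^2n$, and let $\epsilon=1/(4\theta)$. Then $\epsilon^{-2}(n/\lambda)\ln n=32/\ln n\to0$, so this rate eventually allows $m=1$, whatever the implied constant. But for $m=1$ we have $2\epsilon\mu=1/2<1-\theta$, so \eqref{eq:binomial} fails when $Z=1$. This has probability $1/\ln^2n$, which is not polynomially small.

\paragraph{Theorem~\ref{thm:main} is tight for small $\epsilon$.}
This is Theorem~12 of \citet{KNRVZ20}, who use Slud's inequality. A standard change of measure also suffices. Let $\epsilon<1/2$ and $\Delta=\min\{\mu,\,2\epsilon\mu+\sqrt{2\mu}\}$. If the $m$ trials had success probability $\theta-\Delta/m$, the event $Z<(1-2\epsilon)\mu$ would have probability at least $1/2$. Indeed, $Z$ would be zero if $\Delta=\mu$, and otherwise Chebyshev's inequality applies. Under the true distribution, the likelihood ratio has second moment
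\[
\Big(1+\frac{\Delta^2}{m^2\theta(1-\theta)}\Big)^m\le e^{2\Delta^2/\mu}\le e^{16\epsilon^2\mu+8}.
\]
By Cauchy--Schwarz, \eqref{eq:binomial} fails with probability at least $\frac14e^{-16\epsilon^2\mu-8}$. An $(\epsilon,1/n,\lambda)$-OSE therefore requires
\[
m\ge\frac{\lfloor n/2\rfloor}{\lambda}\cdot\frac{\ln n-10}{16\,\epsilon^2},
\]
which is $\Omega\big(\epsilon^{-2}(n/\lambda)\log n\big)$ as $n\to\infty$.

\end{document}
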